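# LITERAL POSTERIOR CERTIFICATES: UNIVERSAL SUBLINEAR SIZE AND PRESERVATION LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a vanishing fraction of the evidence can certify the full posterior, with no additivity assumption and no trust in the selector. Let $n$ atoms be noisy reports of independent facts, and let a hypothesis with finitely many values depend on those facts arbitrarily. At fixed noise level and accuracy, a verifier that sees $n^{1-c}$ unweighted atoms can report the full posterior with small forward Kullback–Leibler (KL) error. With high probability, no subset of the realized evidence misleads it. For a fixed finite channel, this holds for every hypothesis exactly when the channel's support graph is connected. The method also approximates every noise-stable Boolean function by a disjunctive normal form (DNF) of width $n^{1-c}$.

Certifying a posterior and preserving it are separate tasks. Under noise, preservation can require almost all atoms. For monotone consumers of uniform bits, $O(n/\log n)$ atoms suffice for preservation, and this order is sharp. Without noise, certification for such consumers can require almost $n/2$ atoms. The same construction raises the size lower bound for DNF approximation of monotone functions from $2^{\Omega(n/\log n)}$ to $2^{(1-\eta)n}$, for every $\eta>0$ and sufficiently small constant error.

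## 1 INTRODUCTION

An excerpt is most useful when its reader need not trust whoever chose it. Two questions therefore arise when evidence is deleted: does the retained subset produce the full posterior, and does it prove what the full posterior is?

Anonymous (2027) studies literal subsets of exact cardinality and obtains sharp KL guarantees for additive logits. For nonadditive neural consumers, that study finds many omissions that preserve the winner, but its calibrated constructions certify none of them. It leaves open whether a general obstruction exists. It also notes that guarantees for fixed subsets do not cover adaptively selected ones. We address both issues for Bayesian consumers with a known evidence law, requiring validity for all subsets simultaneously.

Our main contribution is a universal certification theorem. If the atoms are noisy reports of independent facts, then $n^{1-c}$ of them suffice (Theorem 1). The hypothesis may be any function of the facts, with interactions of every order. The proof constructs a nonnegative combination of short evidence patterns whose value tracks an interaction among all $n$ atoms. Random thinning converts that value into the presence or absence of a certificate.

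Our second contribution separates certification from preservation in both directions (Table 1). Noise guarantees short certificates but does not guarantee short faithful subsets. Monotonicity guarantees short faithful subsets but does not guarantee short certificates.

| Setting | Atoms to preserve the posterior | Atoms to certify it |
|---|---|---|
| Noisy evidence, arbitrary hypothesis | $(1-\eta)n$ can be necessary | $n^{1-c}$ suffice |
| Uniform bits, monotone consumer | $\Theta(n/\log n)$ in the worst case | $(1/2-\eta)n$ can be necessary |

Table 1: **Preservation and certification.** The linear lower bounds hold for each $\eta>0$ at a sufficiently small constant error.

## 2 Posterior certificates for arbitrary interactions

Let $(Z_i,X_i)$, $i\in[n]$, be independent pairs on finite alphabets of any size. The fact $Z_i$ is latent and the atom $X_i$ is observed. A hypothesis $H\in[m]$ has an arbitrary conditional law given $Z$, and is independent of $X$ given $Z$. Write

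$$P=\Pr(H=\cdot\mid X),\qquad Q_S=\Pr(H=\cdot\mid X_S).\tag{1}$$

In $Q_S$, the consumer treats $S$ as fixed. A subset *preserves* the posterior to error $\varepsilon$ if $D_{\rm KL}(P\|Q_S)\le\varepsilon$. Logarithms are natural.

A *verifier of size $k$* is a fixed function of the display $(S,X_S)$, where $|S|=k$. It either abstains or reports a distribution $\widehat P$. It is *$\varepsilon$-valid* if, with probability at least $1-\varepsilon$ over $X$, both conditions hold:

1. At least one $k$-subset receives a report.
2. Every report on every $k$-subset satisfies $D_{\rm KL}(P\|\widehat P)\le\varepsilon$.

Displayed atoms and their positions are authentic, but the selector sees all of $X$ and may be adversarial. The second condition prevents it from simply encoding an answer in its choice of positions.

### 2.1 Universal sublinear size

For $0<\rho<1$ and $B\ge1$, call the evidence *$(\rho,B)$-noisy* if, for all $i$, all functions $u$, and all possible values $x$,

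$$\operatorname{Var}\mathbb E[u(Z_i)\mid X_i]\le\rho^2\operatorname{Var}u(Z_i),\qquad \chi^2\big(\operatorname{Law}(Z_i\mid X_i=x)\,\|\,\operatorname{Law}(Z_i)\big)\le B^2.\tag{2}$$

Bounded log-likelihood range is sufficient. If $z\mapsto\log\Pr(X_i=x\mid Z_i=z)$ always has range at most $r$, the posterior-to-prior ratios lie in $[e^{-r},e^r]$. We can then take $B^2=e^r$. The joint law also contains the independent coupling with mixture weight $e^{-r}$, so we can take $\rho=1-e^{-r}$.

**Theorem 1 (Universal literal certificates).** *Fix $m\ge2$, $\varepsilon\in(0,1)$, $\rho\in(0,1)$, and $B\ge1$. Put*

$$d=\left\lceil\frac{2\log(2m/\varepsilon)}{\log(1/\rho)}\right\rceil,\qquad c=\frac1{2\cdot1600^d\,d!}.\tag{3}$$

*For $n\ge n_0(m,\varepsilon,\rho,B)$, every model with $(\rho,B)$-noisy evidence has an $\varepsilon$-valid verifier of each size $k$ with $n^{1-c}\le k\le n$. On the same success event, every report also has total-variation error at most $\varepsilon$.*

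**Why it holds.** Noise makes $P$ close to a polynomial of bounded degree. Such a polynomial is close to a short sum of multilinear forms on disjoint blocks of atoms.

Each form splits into products of lower-order forms and a diffuse remainder. Induction handles the products. For the remainder, a sparse sample of all blocks but one gives an unbiased estimate of the coefficients acting on the last block. This estimate is very noisy, but its noise is tiny in each fixed direction.

We use the estimate to tilt the last block, and then average over samples. The result approximates $1+tg$, where $g$ is the remainder and $t$ is small. It is also a nonnegative sum of functions that each read few atoms. Taking a power and thinning its terms gives a certificate for a lower bound on $g$. The same construction for $-g$ gives an upper bound. Appendices A and B contain the proof.

**Winner certificates.** The verifier can name a winner whenever the two largest reported masses differ by more than $2\varepsilon$. Outside one event of probability $\varepsilon$, no subset yields a wrong winner, and some subset yields the correct winner whenever the true gap exceeds $4\varepsilon$. Several targets can be certified jointly by taking $H$ to be their tuple of hypotheses.

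### 2.2 The noise condition is necessary

The *support graph* of a joint law joins a fact value to an atom value when that pair has positive probability. Values of probability zero are omitted.

**Corollary 2 (Channel dichotomy).** *Let the pairs $(Z_i,X_i)$ share a fixed finite joint law. If its support graph is connected, the conclusion of Theorem 1 holds for some $\rho$ and $B$. Otherwise there are binary hypotheses for which every $\varepsilon$-valid verifier has size $\Omega(n)$, for all sufficiently small fixed $\varepsilon$.*

### 2.3 Stable decision rules

The method also applies to a decision rule given directly as a function of the atoms. Let $\mathrm{NS}_\delta(f)$ be the probability that $f$ changes when each bit of a uniform input is flipped independently with probability $\delta$.

**Corollary 3 (Narrow DNFs from noise stability).** *For each $\delta\in(0,1/2]$ there is $c>0$ with the following property. For fixed $\gamma>0$ and large $n$, every $f:\{0,1\}^n\to\{0,1\}$ agrees with a DNF of width at most $n^{1-c}$ outside a fraction $16\,\mathrm{NS}_\delta(f)+\gamma$ of inputs.*

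For polynomial threshold functions of any fixed degree, $\mathrm{NS}_\delta\to0$ as $\delta\to0$, uniformly in $n$ (Diakonikolas et al., 2010). At every constant error they therefore have DNF approximators of size $2^{n^{1-\Omega(1)}}$.

## 3 Preservation guarantees and sharpness

### 3.1 Noise does not give short faithful subsets

The verifier in Theorem 1 cannot in general be replaced by the consumer's own posterior $Q_S$.

**Proposition 4 (Preservation can need almost everything).** *For each $\rho\in(0,1)$ there are $(\rho,1)$-noisy binary models with the following property. For every $\eta>0$ there is $\varepsilon>0$ such that, for large $n$ and with probability greater than $\varepsilon$, no subset of at most $(1-\eta)n$ atoms preserves the posterior to error $\varepsilon$.*

*Proof.* Take uniform signs $Z_j,X_j$ with correlation $\rho$. Put $\theta=n^{-1/2}$ and $\Pr(H=1\mid Z)=\frac12+\frac12\cos(\theta\sum_jZ_j)$. Then

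$$2Q_S(1)-1=(\cos\theta)^{n-|S|}\operatorname{Re}\prod_{j\in S}(\cos\theta+\mathrm i\rho X_j\sin\theta).$$

For $|S|\le(1-\eta)n$, its absolute value is at most $e^{-(1-\rho^2)/2}e^{-\rho^2\eta/2}+o(1)$, uniformly in $S$ and $X$. For $S=[n]$, it converges in law to $e^{-(1-\rho^2)/2}\cos(\rho G)$, with $G$ standard normal. The event $\cos(\rho G)>e^{-\rho^2\eta/4}$ has positive probability and leaves a constant gap. Pinsker's inequality completes the proof. □

### 3.2 Monotone consumers have sublinear coresets

Now let $X$ be uniform on $\{0,1\}^n$ and let $H$ be binary. The consumer is *monotone* if $g(x)=\Pr(H=1\mid X=x)$ is nondecreasing in every bit. No noise or additivity is assumed.

**Theorem 5 (Sharp order for monotone preservation).** *For every $\varepsilon>0$ there is $C$ such that the following holds for large $n$ and every monotone consumer. With probability at least $1-\varepsilon$, some subset of at most $Cn/\log n$ atoms preserves the posterior to error $\varepsilon$. For $\varepsilon<1/3$, the order $n/\log n$ cannot be improved.*

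**Why it holds.** We first reveal a small set of influential atoms. The level sets of the remaining consumer then have sharp thresholds. Revealing only supporting atoms, or only opposing atoms, moves the subset posterior through its typical range in small steps. The selector stops near the full posterior (Appendix C).

## 4 From preservation to certification

The subsets in Theorem 5 need not be trustworthy, since another selector could stop elsewhere. The next result shows that no verifier repairs this in general.

**Theorem 6 (Sharp obstruction for monotone decisions).** *There are monotone functions $f_n:\{0,1\}^n\to\{0,1\}$ with the following property. For every $\eta>0$ there is $\varepsilon>0$ such that, for large $n$:*

1. *Every DNF that differs from $f_n$ on at most an $\varepsilon$ fraction of inputs has width at least $(1/2-\eta)n$ and at least $2^{(1-\eta)n}$ terms. Negated variables are allowed.*
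2. *Every $\varepsilon$-valid verifier for $H=f_n(X)$, with $X$ uniform, has size at least $(1/2-\eta)n$.*

The constant $1/2$ is optimal for deterministic monotone hypotheses. The ones of an input force a positive decision, and its zeros force a negative one. Hence $n/2+O_\varepsilon(\sqrt n)$ atoms suffice.

**Why it holds.** Take a random monotone conjunction of clauses of width $n^{2/5}$. A typical satisfying input has order $n^{6/5}$ clauses with exactly three ones. These triples are so numerous that every linear-size set of ones contains a constant fraction of them. If a certificate omits such a set, flipping one of its triples changes the decision and leaves the certificate intact. Double counting shows that the resulting errors have constant probability (Appendix D).

## 5 Related work

**Positioning.** Verification against an adversarial selector appears in persuasion (Glazer & Rubinstein, 2006) and in Merlin–Arthur classifiers (Wäldchen et al., 2024). The latter work derives information guarantees from completeness and soundness. Our results determine when short verifiers with those properties exist. Preservation is closer to anchor explanations (Ribeiro et al., 2018).

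The closest mathematical predecessor is O'Donnell & Wimmer (2007). They approximate majority by a DNF of optimal width $\Theta(\sqrt n)$, and prove the monotone size lower bound $2^{\Omega(n/\log n)}$. Blais & Tan (2015) obtain width $c_\varepsilon n$, with $c_\varepsilon<1$, for arbitrary Boolean functions. Blais et al. (2014) obtain size $2^{n-\Omega_\varepsilon(\sqrt n)}$ for monotone functions. Friedgut (1998) and Liu & Meng (2026) obtain narrow approximators from bounded total or relative influence, an assumption that excludes majority. We know of no earlier sublinear width bound for all noise-stable functions.

Several ingredients are established. Our thinning step follows Talagrand's (1996) random DNF, as used by O'Donnell & Wimmer. Related ideas underlie set-size protocols (Goldwasser & Sipser, 1986; Chaidos et al., 2024). Nonnegative sums of local functions are the conical juntas of Göös et al. (2016). Removing large singular values of a tensor follows De & Servedio (2014). Lemma 8 is a fourth-moment form of the noncommutative Khintchine argument. Theorem 5 builds on the coalition and threshold results of Kahn et al. (1988) and Talagrand (1994), and Theorem 6 uses a dual version of Talagrand's random formula. The main new step is the nonnegative local approximation in Lemma 9.

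**Limitations.** Theorem 1 assumes independent atoms and a known model. It is an existence result: the verifier may be a very large table, and no efficient selector is given. The exponent in Eq. (3) is very small and is not claimed to be sharp. For noise-stable functions at fixed error, our results leave the gap between $\sqrt n$ and $n^{1-c}$ open. We make no empirical claim about neural consumers.

## 6 Conclusion

Every posterior over a fixed number of hypotheses, based on independent noisy evidence, has a literal certificate of polynomially sublinear size that remains valid under adversarial selection. Preservation follows from a different property, monotonicity. Each task can be sublinear while the other requires a linear number of atoms.

## A NOTATION, CERTIFICATE LISTS, AND THINNING

A *pattern* assigns values to some atoms. Its size is the number of assigned atoms, and it *occurs* in $x$ if $x$ has those values.

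A *list of size $k$* is a finite collection of patterns of size at most $k$, each paired with a real value. It has *level $N$ for $g$* if, with probability at least $1-1/N$, some listed pattern occurs and every occurring entry has value within $1/N$ of $g(X)$.

Lists compose. Given several lists, take every compatible union of one pattern from each, and attach the tuple of values. Sizes and failure probabilities add. When all lists succeed, some union occurs and every occurring union is accurate in all coordinates.

A *conical $w$-junta* is a sum of nonnegative functions that each depend on at most $w$ atoms. Equivalently, it is a nonnegative combination of indicators of patterns of size at most $w$.

**Lemma 7 (Thinning).** *Let $N$ be a large integer and $t=N^{-6}$. Suppose $J_+$ and $J_-$ are conical $w$-juntas and, with probability at least $1-1/(2N)$,*

$$|g|\le N,\qquad |J_\pm-(1\pm tg)|\le tN^{-2}\quad\text{for both signs}.\tag{4}$$

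*Then $g$ has a level-$N$ list of size $2N^8w$.*

*Proof.* For each $a\in\frac1{2N}\mathbb Z$ with $|a|\le N+1$, set $\theta_a^\pm=1\pm ta-t/(2N)\in[1/2,2]$. Expand

$$(J_\pm/\theta_a^\pm)^{N^8}=\sum_\tau c_\tau\mathbf 1_\tau,$$

where $c_\tau\ge0$ and the patterns have size at most $N^8w$. For each $a$ and each sign, retain every $\tau$ independently with probability $1-e^{-c_\tau}$. For fixed $x$, the probability that no retained pattern occurs is exactly

$$\exp\big(-(J_\pm(x)/\theta_a^\pm)^{N^8}\big).\tag{5}$$

List, with value $a$, every compatible union of a retained $(a,+)$ pattern and a retained $(a,-)$ pattern.

Fix $x$ satisfying Eq. (4). The grid point nearest to $g(x)$ has $J_\pm(x)\ge\theta_a^\pm+t/(8N)$ for both signs. Both powers in Eq. (5) are then at least $e^{N/32}$. If instead $|a-g(x)|>1/N$, one sign has $J_\pm(x)\le\theta_a^\pm-t/(8N)$, and its power is at most $e^{-N/16}$.

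There are $O(N^2)$ grid points, so the random list fails at $x$ with probability at most $1/(2N)$. Averaging over $X$ yields a fixed list with failure probability at most $1/N$. □

## B PROOF OF THE UNIVERSAL CERTIFICATE THEOREM

### B.1 Forms and their contractions

Let $\phi_i=\phi_i(X_i)$ take values in finite-dimensional Euclidean spaces $E_i$, with

$$\mathbb E\phi_i=0,\qquad \Gamma_i:=\mathbb E\,\phi_i\phi_i^\top\preceq I,\qquad |\phi_i|\le B.\tag{6}$$

For disjoint blocks $V_1,\dots,V_d\subseteq[n]$, put $E^b=\bigoplus_{i\in V_b}E_i$ and $\phi^b=(\phi_i)_{i\in V_b}$. A tensor $A\in E^1\otimes\cdots\otimes E^d$ defines the *order-$d$ form* $A(\phi^1,\dots,\phi^d)$. Its norm $\|A\|$ is the Euclidean norm of its entries. By Eq. (6), the form has second moment at most $\|A\|^2$.

A *flattening* views $A$ as a matrix, with a set $I$ of factors indexing the rows. It is nontrivial if $I$ and its complement are nonempty. For that matrix $M$, write $\|A\|_I^4=\operatorname{tr}(MM^\top)^2$. Then

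$$\|A\|_I^4\le\|M\|_{\rm op}^2\|A\|^2\le\|A\|^4.\tag{7}$$

**Lemma 8 (Random contraction).** *Let $\zeta\in E^b$ have independent centered components with $|\zeta_i|\le L$. Let $A(\zeta)$ be the contraction in factor $b$. For every set $I$ of other factors,*

$$\mathbb E\|A(\zeta)\|_I^4\le L^4\big(\|A\|_I^4+2\|A\|_{I\cup\{b\}}^4\big).$$

*Proof.* In orthonormal coordinates, the flattening of $A(\zeta)$ is $\sum_iM_i$, where $M_i=\sum_\alpha\zeta_{i\alpha}A_{i\alpha}$. Put $R_i=\sum_\alpha A_{i\alpha}A_{i\alpha}^\top$ and $C_i=\sum_\alpha A_{i\alpha}^\top A_{i\alpha}$. Cauchy–Schwarz gives $M_iM_i^\top\preceq L^2R_i$ and $M_i^\top M_i\preceq L^2C_i$.

In $\sum_{i,j,k,l}\mathbb E\operatorname{tr}(M_iM_j^\top M_kM_l^\top)$, any term with an unrepeated index vanishes. The terms with $i=j$ and $k=l$ total at most $L^4\operatorname{tr}(\sum_iR_i)^2=L^4\|A\|_I^4$. For the other two pairings, use

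$$\operatorname{tr}(M_iM_j^\top)^2\le\operatorname{tr}(M_i^\top M_iM_j^\top M_j)\le L^4\operatorname{tr}(C_iC_j).$$

Each totals at most $L^4\operatorname{tr}(\sum_iC_i)^2=L^4\|A\|_{I\cup\{b\}}^4$. □

### B.2 Diffuse forms

For $i\in V_d$, let $A_i$ be the part of $A$ whose last factor lies in $E_i$. Call $A$ *$\kappa$-diffuse* if $\|A\|\le1$, every nontrivial flattening has operator norm at most $\kappa$, and $\|A_i\|^2\le\kappa$ for all $i\in V_d$.

In Sections B.2 and B.3, implied constants and the meaning of "large" depend only on $d$ and $B$.

**Lemma 9 (Certifying a diffuse form).** *Let $N$ be large, $n\ge N^{60d}$, and $\kappa=N^{-200d}$. Every $\kappa$-diffuse order-$d$ form $g$ has a level-$N$ list of size $n/N$.*

*Proof.* Set

$$t=N^{-6},\quad p=N^{-20},\quad L=B/p,\quad R=N^{30d},\quad\lambda=N^{-60d},\quad w=nN^{-10}.$$

Sample each atom of the first $d-1$ blocks independently with probability $p$, obtaining a set $S$. Put $\xi_i=p^{-1}\mathbf 1_{\{i\in S\}}\phi_i$, and define vectors in $E^d$ by

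$$y=A(\xi^1,\dots,\xi^{d-1},\cdot),\qquad \bar y=A(\phi^1,\dots,\phi^{d-1},\cdot).$$

The vector $y$ depends only on $(S,X_S)$. Moreover,

$$\mathbb E_Sy=\bar y,\qquad g=\langle\bar y,\phi^d\rangle,\qquad\mathbb E|\bar y|^2\le1,\qquad\mathbb E|y|^2\le p^{-(d-1)}\le N^{20d}.\tag{8}$$

When $d=1$, the sample is empty and $y=\bar y=A$.

**A nonnegative local function.** Let $G_0$ be the event $\max_i|y_i|\le1/B$. Define

$$D_y=\prod_{i\in V_d}\big(1+t\langle y_i,\phi_i\rangle\big),\qquad J^0=\mathbb E_S[\mathbf 1_{G_0}D_y].$$

With $q_i=tB|y_i|$, expand

$$J^0=\sum_{S}\sum_{T\subseteq V_d}\Pr(S)\,\mathbf 1_{G_0}\prod_{i\in V_d\setminus T}(1-q_i)\prod_{i\in T}\big(q_i+t\langle y_i,\phi_i\rangle\big).$$

Each summand is a nonnegative function of $X_{S\cup T}$. Its mean is the probability of drawing $S$, having $G_0$, and then drawing $T$ with independent inclusion probabilities $q_i$.

Delete the summands with $|S|+|T|>w$. This gives a conical $w$-junta $J_+$, and Markov's inequality yields

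$$\mathbb E|J_+-J^0|\le\frac{pn+B\sqrt n\,\mathbb E|y|}{w}=O(N^{-10}).\tag{9}$$

**Small noise in every direction.** For $b<d$, define the linear map $M_b:E^b\to E^d$ by

$$M_b=A(\phi^1,\dots,\phi^{b-1},\cdot,\xi^{b+1},\dots,\xi^{d-1},\cdot).$$

Telescoping gives $y-\bar y=\sum_{b<d}M_b(\xi^b-\phi^b)$.

Apply Lemma 8 repeatedly. For $M_b$, every flattening that arises separates factors $b$ and $d$, so it is nontrivial. Equation (7) gives

$$\mathbb E\|M_b\|_{\rm op}^4\le(3L^4)^d\kappa^2,\qquad \sum_i\mathbb E|y_i|^4\le(3L^4)^d\sum_i\|A_i\|^4\le(3L^4)^d\kappa.$$

Let $G$ be the event that $G_0$ holds, $|y|\le R$, and $\|M_b\|_{\rm op}\le\lambda$ for all $b<d$. These moment bounds and Eq. (8) imply

$$\Pr(G^c)=O(N^{-40d}).\tag{10}$$

Fix the atoms in the first $d-1$ blocks, and put

$$\tilde y=\bar y+\sum_{b<d}\mathbf 1_{\{\|M_b\|_{\rm op}\le\lambda\}}M_b(\xi^b-\phi^b).$$

Then $\tilde y=y$ on $G$. Since $M_b$ depends only on sampling in blocks after $b$, we also have $\mathbb E_S\tilde y=\bar y$.

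Hoeffding's lemma bounds the exponential moment of a centered variable of range $r$ by $e^{r^2/8}$. Apply it while integrating the blocks in the order $1,\dots,d-1$. For each fixed $v\in E^d$,

$$\mathbb E_S\exp\langle v,\tilde y-\bar y\rangle\le e^{\nu|v|^2},\qquad \nu=dL^2\lambda^2/8.\tag{11}$$

Our parameters give $\nu R^2=O(N^{-20})$.

**Higher-order terms average out.** Keep those atoms fixed and assume $|\bar y|\le N$. Write

$$D_y=1+t\langle y,\phi^d\rangle+D_y^{\ge2}.$$

Let $S',y',G'$ come from an independent sample. Put $\Gamma=\bigoplus_{i\in V_d}\Gamma_i$ and $\psi(z)=e^z-1-z\ge0$. Let $\mathbb E_d$ average over the last block. On $G\cap G'$, orthogonality gives

$$\mathbb E_d[D_y^{\ge2}D_{y'}^{\ge2}]=\prod_i\big(1+t^2\langle y_i,\Gamma_iy_i'\rangle\big)-1-t^2\langle y,\Gamma y'\rangle\le\psi\big(t^2\langle y,\Gamma y'\rangle\big).$$

The inequality holds because every factor in the product is nonnegative.

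Replace $y$ by $\tilde y$ on $G$, drop $\mathbf 1_G$, and apply Eq. (11). On $G'$, the average over $S$ is at most

$$e^{z'+\nu R^2}-1-z',\qquad z'=t^2\langle\Gamma\bar y,\tilde y'\rangle.$$

This expression is nonnegative, so we may drop $\mathbf 1_{G'}$ and apply Eq. (11) again. With $z_0=t^2\langle\bar y,\Gamma\bar y\rangle\in[0,N^{-10}]$, we obtain

$$\mathbb E_d\big(\mathbb E_S[\mathbf 1_GD_y^{\ge2}]\big)^2\le e^{z_0+2\nu R^2}-1-z_0=O(N^{-20}).\tag{12}$$

**Conclusion.** On $G_0$, the function $D_y$ is nonnegative and $\mathbb E_dD_y=1$. Replacing $G_0$ by $G$ in $J^0$ therefore costs at most $\Pr(G^c)$ in $L^1$. By Eqs. (8) and (10), the constant and linear terms satisfy

$$\mathbb E\left|\mathbb E_S\big[\mathbf 1_G(1+t\langle y,\phi^d\rangle)\big]-(1+tg)\right|\le\Pr(G^c)+\sqrt{\Pr(G^c)\,\mathbb E|y|^2}=O(N^{-10}).$$

Together with Eqs. (9) and (12), this gives

$$\mathbb E\big[|J_+-(1+tg)|\,\mathbf 1_{\{|\bar y|\le N\}}\big]=O(N^{-10}).$$

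Construct $J_-$ from $-A$ in the same way. The events $|\bar y|>N$ and $|g|>N$ each have probability at most $N^{-2}$. Since $tN^{-2}=N^{-8}$, Markov's inequality shows that Eq. (4) fails with probability $O(N^{-2})$. Lemma 7 gives a list of size $2N^8w\le n/N$. □

### B.3 Induction on the interaction order

**Proposition 10 (All forms).** *Let $C_d=1600^d\,d!$. If $N$ is large and $n\ge N^{C_d}$, every order-$d$ form of norm at most one has a level-$N$ list of size $n/N$.*

*Proof.* Put $\kappa=N^{-400d}$, so that Lemma 9 applies to $\kappa$-diffuse forms at level $N^2$. Call $i\in V_d$ *heavy* for a tensor $A$ if $\|A_i\|^2>\kappa$. A tensor of norm at most one has at most $1/\kappa$ heavy atoms.

For $d=1$, list all assignments to the heavy atoms together with their exact contribution. This has size $1/\kappa\le n/N^2$. The remainder is diffuse, and composition proves the claim.

Let $d\ge2$. While a nontrivial flattening has top singular value $\sigma>\kappa$, subtract the corresponding rank-one term. Each step lowers the squared norm by $\sigma^2$. After at most $K=\kappa^{-2}$ steps,

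$$A=\sum_j\sigma_j\,U_j\otimes U'_j+A',\qquad 0<\sigma_j\le1.$$

Here $U_j$ and $U'_j$ are unit tensors of lower order, $\|A'\|\le1$, and all nontrivial flattenings of $A'$ have operator norm at most $\kappa$. We treat three parts.

*Heavy atoms of $A'$.* Their contributions are orthogonal. Each has second moment at most $\kappa^2B^2$, by the flattening that isolates the last factor. Their sum has second moment at most $\kappa B^2$. We omit it, incurring error above $N^{-2}$ with probability $O(N^{-2})$.

*The rest of $A'$.* Removing heavy atoms is an orthogonal projection in the last factor, so it increases no flattening norm. The resulting tensor is $\kappa$-diffuse. It has a level-$N^2$ list of size $n/N^2$.

*The products.* We have $(K^2)^{C_{d-1}}=N^{C_d}\le n$. By induction, each $U_j$ and $U'_j$ has a level-$K^2$ list of size $n/K^2$. Together these have size $2n/K$ and failure probability at most $2/K$. On success, every combination of occurring values estimates the sum of products with error at most

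$$K^{-2}\sum_j\big(|U_j(\phi)|+|U'_j(\phi)|+1\big).$$

This bound has mean at most $3/K$, so it exceeds $N^{-2}$ with probability $O(N^{-2})$.

Composing the lists gives size $O(n/N^2)$, error $O(N^{-2})$, and failure probability $O(N^{-2})$. □

### B.4 Polynomials and posteriors

For $I\subseteq[n]$, put $\phi_I=\bigotimes_{i\in I}\phi_i$. Terms $\langle f_I,\phi_I\rangle$ with different sets $I$ are orthogonal.

**Proposition 11 (Bounded degree).** *Fix $d$, $B$, and $\gamma\in(0,1)$. For large $n$, every polynomial $g=\sum_{|I|\le d}\langle f_I,\phi_I\rangle$ with $\sum_I\|f_I\|^2\le1$ has a level-$1/\gamma$ list of size $O_{d,\gamma}(n^{1-1/C_d})$.*

*Proof.* Fix $1\le j\le d$ and color the atoms independently with $j$ equally likely colors. The degree-$j$ terms whose atoms have distinct colors make up an order-$j$ form of norm at most one. Each term is included with probability $\pi_j=j!/j^j$.

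Average $\ell$ independent such forms and divide by $\pi_j$. By orthogonality, the expected squared $L^2$ distance from the degree-$j$ part of $g$ is at most $1/(\ell\pi_j)$. Fix colorings achieving this bound. Choose $\ell=\ell(d,\gamma)$ so that the total error over all degrees exceeds $\gamma/2$ with probability at most $\gamma/2$.

Apply Proposition 10 to these $d\ell$ forms with $N=\lfloor n^{1/C_d}\rfloor$. Compose the lists and add the known constant term. The additional error and failure probability tend to zero. □

*Proof of Theorem 1.* Let $E_i$ be the mean-zero subspace of $L^2(\operatorname{Law}(Z_i))$, and set

$$\phi_i(x)=\frac{\Pr(Z_i=\cdot\mid X_i=x)}{\Pr(Z_i=\cdot)}-1.$$

For $u\in E_i$, we have $\langle u,\phi_i(x)\rangle=\mathbb E[u(Z_i)\mid X_i=x]$. Thus Eq. (2) implies Eq. (6), with the stronger bound $\Gamma_i\preceq\rho^2I$.

Fix $h\in[m]$. Decompose $\Pr(H=h\mid Z)$ orthogonally as $\sum_If_I$, with $f_I\in\bigotimes_{i\in I}E_i$. Then $\sum_I\|f_I\|^2\le1$, and independence gives

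$$P_h=\sum_I\langle f_I,\phi_I\rangle,\qquad\mathbb E\langle f_I,\phi_I\rangle^2\le\rho^{2|I|}\|f_I\|^2.$$

Put $a=\varepsilon/(2m)\le1/4$. By Eq. (3), the terms of degree above $d$ have total second moment at most $\rho^{2d}\le a^4$. Their sum exceeds $a/2$ in absolute value with probability at most $4a^2\le a$.

Apply Proposition 11 with $\gamma=a/2$ to each truncated $P_h$, and compose the $m$ lists. For large $n$, the resulting size is at most $n^{1-c}$. With probability at least $1-\varepsilon$, some entry occurs and every occurring value vector $v$ satisfies $|v_h-P_h|\le a$ for all $h$.

Report $\widehat P_h\propto v_h+a$, discarding entries for which this does not define a distribution. On the success event, $P_h\le v_h+a\le P_h+2a$. No occurring entry is discarded, and $\widehat P_h\ge P_h/(1+\varepsilon)$. Both KL and total variation are therefore at most $\varepsilon$.

Given exactly $k$ atoms, the verifier uses the first listed pattern contained in the display, and abstains if there is none. Every occurring pattern extends to a $k$-subset, so this verifier is $\varepsilon$-valid. □

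### B.5 Proofs of the corollaries

*Proof of Corollary 2.* A fixed finite law has finite $B$. Equality in $\operatorname{Var}\mathbb E[u(Z_i)\mid X_i]\le\operatorname{Var}u(Z_i)$ forces $u(Z_i)$ to be a function of $X_i$. If the support graph is connected, $u$ must be constant. Compactness of the set of centered unit-variance functions then gives $\rho<1$.

If the graph is disconnected, membership in one component defines a bit determined by either $Z_i$ or $X_i$. Let its mean be $q\in(0,1)$, and let $H$ be the parity of these $n$ bits. Then $P$ is a point mass.

Resample one uniformly chosen atom. This flips $H$ with probability $2q(1-q)$. With probability at least $1-2\varepsilon-k/n$, the verifier succeeds on both inputs and the first reported subset of the original input is untouched. For $\varepsilon<\log2$, one report cannot be accurate for both point masses. Hence $k\ge(2q(1-q)-2\varepsilon)n$. □

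*Proof of Corollary 3.* Use the features $\phi_i=2X_i-1$ and degree $d=\lceil1/\delta\rceil$. The Fourier identity

$$\mathrm{NS}_\delta(f)=2\sum_I\big(1-(1-2\delta)^{|I|}\big)\widehat f(I)^2$$

gives $\mathbb E(f-f^{\le d})^2\le\mathrm{NS}_\delta(f)$. Thus $|f-f^{\le d}|>1/4$ with probability at most $16\,\mathrm{NS}_\delta(f)$. Apply Proposition 11 to $f^{\le d}$ with tolerance $\min\{\gamma,1/5\}$. The disjunction of the patterns with value above $1/2$ is the required DNF. □

## C PROOF OF MONOTONE PRESERVATION

Let $\mu_p$ be the Bernoulli$(p)$ product measure. Let $\operatorname{Inf}_i^p(F)$ be the probability that bit $i$ is pivotal for an event $F$. We use the following consequence of Talagrand (1994). There is an absolute $c_0>0$ such that, for every nontrivial increasing event $F$ and $p\in[1/4,3/4]$,

$$\frac{d}{dp}\log\frac{\mu_p(F)}{1-\mu_p(F)}\ge c_0\log\frac1{\max_i\operatorname{Inf}_i^p(F)}.\tag{13}$$

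*Proof of Theorem 5.* Fix a small $a>0$ with $1/a$ an integer. Let $\mathcal F$ consist of the increasing events $\{g\ge la\}$ and $\{g>1-la\}$, for $0\le l\le1/a$. Take a grid in $[1/4,3/4]$ with spacing at most $n^{-0.7}$ and $O(n^{0.7})$ points.

**Reveal the influential atoms.** For a partial assignment $\omega$, let $\mu_p(F\mid\omega)$ use Bernoulli$(p)$ values on the free bits. While some free bit has influence at least $n^{-0.1}$ for some $F\in\mathcal F$ and grid point $p$, reveal that bit of $X$.

Revealing a uniform bit of influence $I$ changes $v=\mu_p(F\mid\omega)$ by a variable with mean $(1/2-p)I$ and variance $I^2/4$. Give $(F,p)$ the potential $v^2$ if $p<1/2$, and $(1-v)^2$ otherwise. Each potential lies in $[0,1]$ and has expected increment at least $I^2/4$. The expected number of revealed bits is therefore $O_a(n^{0.9})$, and with probability $1-o(1)$ it is at most $n/\log n$.

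Condition on such a final assignment $\omega$. The free bits remain uniform. On $[1/4,3/4]$, the probability of any event has derivative at most $2\sqrt n$ in absolute value, by Cauchy–Schwarz against the score. All remaining influences are thus at most $3n^{-0.1}$ throughout this interval. Equation (13) gives $\delta=O_a(1/\log n)$, which we may take at least $1/\log n$, such that

$$\mu_{1/2}(F\mid\omega)\ge a\quad\Longrightarrow\quad\mu_{1/2+\delta}(F\mid\omega)\ge1-a^2\qquad(F\in\mathcal F).\tag{14}$$

**Move the subset posterior upward.** Give each free bit an independent uniform time in $[0,1]$. Reveal, in time order, the bits that equal one and have time at most $4\delta$. The resulting set $R$ contains each free bit independently with probability $2\delta$. Fixing $R$ to one and filling the other free bits uniformly produces $\mu_{1/2+\delta}$, on average over $R$.

Let $l$ be largest with $\mu_{1/2}(g\ge la\mid\omega)\ge a$. Then $g(X)<(l+1)a$ with probability at least $1-a$. By Eq. (14) and Markov's inequality, the final subset posterior is at least $la(1-a)$ with probability at least $1-a$. Hence the increasing sequence of subset posteriors reaches $g(X)-2a$ with probability at least $1-2a$.

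**Exclude large steps.** The reveal order is an initial segment of a uniform permutation of the free bits. Its length is at most $4\delta n$ with probability $1-o(1)$. Each posterior increment is a degree-one Fourier coefficient of the current restriction of $g$. By Parseval's identity, at most $a^{-2}$ available bits give an increment above $a$. At least $n/2$ bits remain available, so the probability of such an increment in the first $4\delta n$ steps is at most $8\delta/a^2=o(1)$.

**Choose the subset.** Put $q_0=\mathbb E[g\mid\omega]$. If $q_0<g(X)-2a$, stop the upward process on first reaching $g(X)-2a$. If $q_0>g(X)+2a$, use the symmetric process with zeros. Otherwise keep only $\omega$.

Outside probability $4a+o(1)$, the resulting posterior lies between $q_0$ and $g(X)$, and within $2a$ of $g(X)$. It uses $O_a(n/\log n)$ atoms. By conditional Markov inequalities, outside a further probability $2a$ we have $q_0\ge a\,g(X)$ and $1-q_0\ge a(1-g(X))$.

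At most one hypothesis has $P_h>Q_S(h)$. For it, $P_h/Q_S(h)\le1/a$, and therefore

$$D_{\rm KL}(P\|Q_S)\le\big(P_h-Q_S(h)\big)\left(1+\log\frac{P_h}{Q_S(h)}\right)\le2a\big(1+\log(1/a)\big).$$

Taking $a$ small proves the upper bound.

**Sharpness.** Let $w$ be the largest integer with $w2^w\le n$. Form $2^w=\Theta(n/\log n)$ disjoint groups of $w$ bits, and let $g=1$ exactly when some group is all ones. The probability that $g(X)=0$ tends to $e^{-1}>1/3$. A subset of at most $2^{w-1}$ atoms leaves at least half the groups untouched, so $Q_S(0)\le e^{-1/2}$. When $g(X)=0$, its KL error is at least $1/2$. □

## D COMPLETE CONSTRUCTION FOR THE MONOTONE OBSTRUCTION

*Proof of Theorem 6.* Put $s=\lfloor n^{2/5}\rfloor$. Draw $2^s$ independent uniform $s$-subsets of $[n]$, called clauses. Let $V(x)$ count the clauses on which $x$ is all zero, and set $f_n(x)=\mathbf 1_{\{V(x)=0\}}$. This function is monotone. Write

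$$\mathcal T_b=\Big\{x:\big|\textstyle\sum_ix_i-n/2\big|\le b\sqrt n\Big\}.$$

**Fixing the clauses.** For large $n$, some choice has all three properties below.

(a) $\Pr(X\in\mathcal T_3,\ f_n(X)=1)\ge1/5$.

(b) $\mathbb E[V(X)^2\mathbf 1_{\mathcal T_4}(X)]\le20$.

(c) Let $x\in\mathcal T_3$, and let $U$ be any set of at least $n/\log n$ ones of $x$. At least $\binom s3(|U|/n)^3$ clauses contain exactly three ones of $x$, all in $U$.

Since $s=o(\sqrt n)$, a random clause is all zero with probability $(1+o(1))2^{-s}$, uniformly on $\mathcal T_4$. Thus $V(x)$ is binomial with mean $1+o(1)$. Also $\Pr(X\in\mathcal T_3)\ge1-2e^{-18}$.

The probability in (a) consequently has expectation at least $0.36$, so (a) holds for at least a $1/5$ fraction of clause choices. The quantity in (b) has expectation at most $2+o(1)$, so (b) fails with probability at most $1/10+o(1)$.

For fixed $x$ and $U$, the count in (c) is binomial with mean

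$$(8+o(1))\binom s3(|U|/n)^3=\Omega(n^{6/5}/\log^3n).$$

A binomial variable with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$. A union bound over at most $4^n$ pairs shows that (c) fails with probability $o(1)$. Fix clauses satisfying (a)–(c).

**Few certificates can omit many ones.** Let a DNF $D$ differ from $f_n$ on at most an $\varepsilon$ fraction of inputs. Fix $\theta\in(0,1/2)$. Call $x$ *loose* if $x\in\mathcal T_3$, $f_n(x)=1$, and $x$ satisfies a term of $D$ that leaves at least $\theta n$ of its ones unassigned. For each loose $x$, choose one such term and let $U$ be those unassigned ones.

For every clause counted in (c), change its three ones to zeros. The resulting input $y$ lies in $\mathcal T_4$ and satisfies the same term, but $f_n(y)=0$. The pair consisting of $x$ and the clause can be recovered from $y$, one of its $V(y)$ violated clauses, and three positions in that clause. Double counting, cancelling $\binom s3$, and applying Cauchy–Schwarz give

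$$\theta^3\Pr(X\text{ is loose})\le\mathbb E\big[V\,\mathbf 1_{\mathcal T_4}\mathbf 1_{\{D\ne f_n\}}\big]\le\sqrt{20\varepsilon}.$$

**Width and size.** Choose $\varepsilon$ with $\varepsilon+\theta^{-3}\sqrt{20\varepsilon}\le1/10$. By (a), at least $2^n/10$ inputs lie in $\mathcal T_3$, satisfy both $f_n$ and $D$, and are not loose. Any term satisfied by such an input assigns at least $n/2-3\sqrt n-\theta n$ variables.

Given the term, such an input is determined by fewer than $\theta n$ additional ones. Each term therefore covers at most $2^{h_2(\theta)n}$ of these inputs, where $h_2$ is binary entropy. So $D$ has at least $2^{(1-h_2(\theta))n}/10$ terms. Choosing $\theta$ with $\theta<\eta$ and $h_2(\theta)<\eta$ proves the first statement.

**Verifiers.** Given an $\varepsilon$-valid verifier of size $k$, take the disjunction of all displays on which it reports $\widehat P(1)>1/2$. Since $\varepsilon<\log2$, this width-$k$ DNF equals $f_n$ on the verifier's success event. The first statement gives $k\ge(1/2-\eta)n$. □
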